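# Finite-Sample Distribution Theory for SiZer Under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

SiZer tests a derivative of a regression function at every location and bandwidth. We study the whole map for Gaussian-kernel local polynomial fits of fixed degree, with $n$ arbitrary distinct design points on the line. Suppose that the errors are independent and are either sub-Gaussian with known scales, or symmetric and self-normalized under a specified null mean. Then the thresholds $\sqrt{2\log(n/\nu)}+C$ control the global size. Here $\nu$ is the Satterthwaite degrees of freedom of the pixel, and $C$ depends only on the degree and the level. No regularity of the design or the scales is needed, and the factor 2 is sharp. For Gaussian errors with known nonsingular covariance, we also show that the Euler characteristic formula is exactly the expected number of spurious regions of one color in a compact rectangle of scale space. It therefore bounds the size at every positive threshold. A Student version of this bound holds for five or more replicate Gaussian curves with unknown nonsingular covariance.

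KEY WORDS: Euler characteristic; Heteroscedasticity; Metric entropy; Multiscale testing; Self-normalization; SiZer.

## 1. INTRODUCTION

SiZer (Chaudhuri and Marron 1999, 2000) displays a family of kernel smooths as a map indexed by location and bandwidth. A pixel is blue or red when the slope there is significantly positive or negative. The map contains many dependent tests, so its credibility depends on the adjustment for multiplicity.

The original adjustment counted "independent blocks," dividing the sample size by an effective window size. Hannig and Marron (2006) showed that this rule colors too many pixels, and replaced it with row-wise and global rules from extreme value theory. Liu, Hannig, and Marron (2025) extended that approach to images. The 2006 theory is asymptotic and treats each row as a stationary Gaussian sequence. Its authors left open the dependence between rows, the boundary, and the effect of estimating the variance locally. They also faced a dilemma: the row-wise rule does not control the size of the map, whereas the global rule loses real features.

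Behind these problems is one question. What does it cost to search all of scale space when the design and the noise are irregular? Our main result, Theorem 2, gives a bound that is uniform over both. A pixel with $\nu$ Satterthwaite degrees of freedom need only be charged for $n/\nu$ tests, times a power of the logarithm of that number. This charge pays for all rows together. It remains sufficient for self-normalized statistics of independent symmetric errors, which may have different distributions and no moments.

The difficulty is that irregular variances destroy locality. A distant observation with large variance can dominate a Gaussian window, so a pixel need not resemble an interval of data. In a self-normalized map, the absolute errors themselves act as the standard deviations. The proof replaces locality by a planarity property of the sets of observations that can dominate a pixel together.

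Our second result is an exact Gaussian theory. The local polynomial weights satisfy a heat equation for every design, including at the boundary. As a consequence, colored regions never merge as the bandwidth decreases, and their expected number can be computed exactly.

Scale-dependent thresholds are due to Dümbgen and Spokoiny (2001); see also Proksch, Werner, and Munk (2018). Their theory rests on entropy bounds, which Theorem 1 supplies here without regularity conditions. For heteroscedastic noise, the closest finite-sample results that we know use signed ranks (Rohde 2008) or flat windows (Pein, Sieling, and Munk 2017; Walther and Perry 2022).

Siegmund and Worsley (1995) derived the Euler characteristic approximation in scale space. Taylor, Takemura, and Adler (2005) established the accuracy of such approximations at high thresholds. The formula is known to be an upper bound for one-parameter families (Naiman 1986). In two parameters, the record method of Mercadier (2006) gives a bound with an extra term. We use her way of counting and show that in scale space it is exact.

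Section 2 states the results, Section 3 discusses size and power, and Section 4 lists what remains open. Proofs are in the Appendix.

## 2. DISTRIBUTIONS OF THE WHOLE MAP

Let $Y_i=m(X_i)+\varepsilon_i$, where $X_1<\dots<X_n$ are fixed. Random designs are handled by conditioning. Let $K_h$ be the Gaussian density with standard deviation $h$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. A *quadratic* is a polynomial of degree at most 2.

### 2.1 SiZer Statistics for a General Design

Fix a degree $k$ with $0\le k<n$. The slope and curvature maps have $k=1$ and $k=2$. Let $\pi_k$ be the monic polynomial of degree $k$ that is orthogonal to all lower degrees under the weights $K_h(x-X_i)$. The leading coefficient of the local polynomial fit is a positive multiple of $\sum_i w_iY_i$, where
$$w_i(x,h)=K_h(x-X_i)\,\pi_k(X_i). \tag{1}$$
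In the variable $t=h^2$, the vector $w=(w_i)$ satisfies
$$w_t=\tfrac12 w_{xx}+Vw \tag{2}$$
for a smooth scalar function $V(x,t)$. If $n\ge k+3$, then $w,w_x,w_{xx}$ are linearly independent everywhere. Both facts are derived in Section A.1.

Given scales $c_i\ge0$, define
$$T(x,h)=\frac{\sum_i w_i\varepsilon_i}{(\sum_i w_i^2c_i^2)^{1/2}},\qquad g(x,h)=n\,\frac{\sum_i w_i^4c_i^4}{(\sum_i w_i^2c_i^2)^2}. \tag{3}$$
Pixels with zero denominator are ignored. The field $T$ is the noise part of the SiZer statistic. The ratio $\nu=n/g$ is Satterthwaite's (1946) degrees of freedom, so $g\in[1,n]$ is a local number of blocks.

### 2.2 Distribution-Free Theory for SiZer

Fix positive $c_1,\dots,c_n$. For $g\ge1$, let $\mathcal A_g$ be the set of unit vectors in $\mathbb R^n$ of the form
$$a_i=c_i\,e^{q(X_i)}P(X_i),\qquad q\text{ quadratic},\quad \deg P\le k,$$
that satisfy $n\sum_i a_i^4\le g$. It contains the normalized vector $(c_iw_i)$ of every pixel with $g(x,h)\le g$.

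**Theorem 1.** There is a constant $C$, depending only on $k$, with the following property. For every $n$, every design, all positive $c_i$, all $g\ge1$, and all $0<\eta\le1$, a subset of $\mathcal A_g$ with pairwise distances at least $\eta$ has at most
$$g\,\{C\log(2g)/\eta\}^{C}$$
elements.

The essential point is that $g$ appears to the first power. This gives the sharp leading term in the next theorem.

**Theorem 2.** Let the $\varepsilon_i$ be independent, and assume one of the following.

- (a) The $c_i$ are positive constants, and $Ee^{s\varepsilon_i}\le e^{s^2c_i^2/2}$ for all real $s$.
- (b) Each $\varepsilon_i$ is symmetric about 0, and $c_i=|\varepsilon_i|$.

There is a constant $C$, depending only on $k$, such that for all $y\ge0$,
$$P\big[\,T^2>2\log g+C\log(2+\log g)+y\ \text{ for some }x\in\mathbb R,\ h>0\,\big]\le Ce^{-y/3}. \tag{4}$$
In case (b), this also holds conditionally on $|\varepsilon_1|,\dots,|\varepsilon_n|$.

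Since $\log(2+s)\le1+\sqrt s$, it follows that for each $0<\alpha<1$,
$$P\Big[\sup_{x,h}\big\{|T|-\sqrt{2\log g}\,\big\}>C_{k,\alpha}\Big]\le\alpha, \tag{5}$$
where $C_{k,\alpha}$ depends only on $k$ and $\alpha$.

### 2.3 Exact Gaussian Theory for SiZer

Let $n\ge k+3$ and $D=[x_-,x_+]\times[t_-,t_+]$, where $t_->0$. Call an $N\times n$ matrix $B$ *regular* if $Bw,Bw_x,Bw_{xx}$ are linearly independent throughout $D$. For $\xi\in\mathbb R^N$, put
$$a=\frac{Bw}{|Bw|},\qquad T=\langle a,\xi\rangle .$$
If $\varepsilon$ is centered Gaussian with nonsingular covariance $\Sigma$, then $B=\Sigma^{1/2}$ is regular. With $\xi=\Sigma^{-1/2}\varepsilon$, the field $T$ is then the standardized noise map.

Let $u(t)$ be a positive, nonincreasing $C^2$ threshold, and put $\mathcal E=\{(x,t)\in D:T>u\}$.

**Theorem 3.** For every regular $B$, every $\xi$, and every $t_0$, each component of $\mathcal E$ meets $\{t>t_0\}$ in a connected or empty set.

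Regions can therefore be counted at the coarsest scale at which they occur. The speed and curvature of a row on the unit sphere, and the area element of the surface $a$, are
$$v=|a_x|,\qquad \kappa=\frac{|a\wedge a_x\wedge a_{xx}|}{v^3},\qquad dA=\tfrac12v^3\kappa\,dx\,dt .$$
Let $A=\int_DdA$. Let $L$ be the length of the curve traced by $a$ along $\partial D$, and let $L_+$ be the length along $t=t_+$.

**Theorem 4.** Let $B$ be regular and $\xi$ standard Gaussian, and let $\mathcal N$ be the number of components of $\mathcal E$. For constant $u>0$,
$$E\mathcal N=\bar\Phi(u)+\Big\{\frac{L}{4\pi}+\frac{Au}{(2\pi)^{3/2}}\Big\}e^{-u^2/2}. \tag{6}$$
For a positive nonincreasing $C^2$ threshold, put $u_+=u(t_+)$ and $\vartheta=-2u'/(v^2\kappa)$. Then
$$\begin{aligned}E\mathcal N={}&\bar\Phi(u_+)+\frac{L_+}{2\pi}e^{-u_+^2/2}\\&+\frac1{2\pi}\int_D e^{-u^2/2}\big[u\{\phi(\vartheta)-\vartheta\bar\Phi(\vartheta)\}+\kappa\bar\Phi(\vartheta)\big]\,dA\\&+\sum_\pm\int_{t_-}^{t_+}\phi(u)\,E\big[(u'-T_t)_+1\{\pm T_x>0\}\big]_{x=x_\pm}dt .\end{aligned} \tag{7}$$
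In both cases, $P[\,|T|>u\text{ somewhere in }D\,]\le2E\mathcal N$.

Expression (6) is the familiar Euler characteristic formula. Here it is the mean of a count, with no remainder term.

### 2.4 The t Distribution

Suppose that $N$ independent curves are observed on the same design. Each has centered Gaussian errors with the same unknown nonsingular covariance. Under the null hypothesis, their means are polynomials of degree less than $k$, or zero if $k=0$.

At each pixel, let $T^*$ be the one-sample $t$ statistic of the $N$ fitted leading coefficients. Let $\hat A$ and $\hat L$ be the area and perimeter obtained by taking $B$ to be the data matrix. Put $f=N-1$, and let $\gamma_f$ be the $t_f$ density at 0.

**Corollary 1.** If $N\ge5$ and $n\ge k+3$, then under this null hypothesis, for all $c>0$,
$$P\big[\max_D T^*>c\mid\hat A,\hat L\big]\le P[t_f>c]+\Big\{\frac{\hat L}{4\pi}+\frac{\hat A\gamma_fc}{2\pi}\Big\}\Big(1+\frac{c^2}f\Big)^{-(f-1)/2}. \tag{8}$$

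The right side is Worsley's (1994) formula for $t$ fields. The geometry is estimated much as by Taylor and Worsley (2007), but without centering the curves.

### 2.5 Proposed Thresholds

With known Gaussian covariance, choose $u$ so that $2E\mathcal N=\alpha$. This takes numerical integration but no simulation. Formula (7) allows lower thresholds on coarser rows. With replicate curves, set the right side of (8) equal to $\alpha/2$.

With one curve, unknown symmetric errors, and a hypothesized mean $m_0$, use (3) with $\varepsilon_i=Y_i-m_0(X_i)$ and $c_i=|\varepsilon_i|$. Color a pixel when $|T|>\sqrt{2\log g}+\hat C$, where $\hat C$ is the $1-\alpha$ quantile of the supremum in (5) under random sign changes. Conditioning on magnitudes, as in Efron (1969), makes the level at most $\alpha$. The new information is that $\hat C\le C_{k,\alpha}$ for every dataset.

If the null mean is an unknown constant, one can require the exceedance for every value in a sign-test confidence interval. The noncoverage probability of that interval is then added to $\alpha$.

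## 3. ANALYSIS OF THE THRESHOLDS

### 3.1 Size

With known scales or covariance, a pixel can receive a color that disagrees with the sign of $\sum_iw_im(X_i)$ only if $|T|$ exceeds its threshold. Theorems 2(a) and 4 therefore control wrong colors for every regression function, on any grid of pixels within their domains.

The factor 2 in (4) is sharp for every design. Take independent $N(0,c_i^2)$ errors. By the Cauchy–Binet formula, the fitted leading coefficient is an average of $k$th divided differences of the data. Each is weighted by a squared Vandermonde determinant times the product of its $k+1$ kernel weights. At $x=(X_i+X_{i+k})/2$, the term using $X_i,\dots,X_{i+k}$ dominates as $h\to0$. Thus $\sup|T|$ is at least the largest of $\lfloor n/(k+1)\rfloor$ independent standard normal variables. Together with (4) and $g\le n$, this gives
$$\sup_{x,h}|T|=\sqrt{2\log n}+O_P\Big(\frac{\log\log n}{\sqrt{\log n}}\Big),$$
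uniformly over designs and variances.

Theorem 1 does not follow merely from having few parameters. It fails if $q$ may be cubic. Indeed, with $c_i=e^{-\lambda X_i^4}$ one could then form the weights $\exp\{-\lambda(X_i-X_j)^2(X_i-X_l)^2\}$. For large $\lambda$ these isolate any pair $j,l$, giving $n(n-1)/2$ well-separated unit vectors.

### 3.2 Power

Consider the slope map with $X_i=i/n$, independent Gaussian errors of known constant variance, $0\le x\le1$, and $1/n\le h\le1$. Put $z_i=(X_i-x)/h$. The weights are proportional to $e^{-z_i^2/2}(z_i-\bar z)$, where $\bar z$ is the kernel-weighted mean. These numbers are uniformly bounded, and the sum of their squares is of order $nh$. Hence $g=O(1/h)$, and the level-$\alpha$ threshold from (4) is at most $\sqrt{2\log(1/h)}+o(1)$ as $h\to0$.

When $h$ is at least the pixel spacing, the row-wise rule of Hannig and Marron (2006) counts at least a constant times $1/h$ tests. Its threshold is therefore at least $\sqrt{2\log(1/h)}-o(1)$. The pixel statistic is normal with variance 1. So the globally valid rule loses only $o(1)$ in the probability of coloring a given pixel, uniformly in $m$.

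For regular designs this is the phenomenon found by Dümbgen and Spokoiny (2001). Theorem 2 shows that the same rule stays valid for every other design and variance pattern.

## 4. FUTURE WORK

Several problems remain open.

1. The constants in Theorems 1 and 2 are too large for direct numerical use, which is why Section 2.5 uses sign changes. The best coefficient of the iterated logarithm in (4) is unknown.
2. Theorem 2(b) normalizes by the errors under a hypothesized mean. It does not cover the smoothed residual variance used in existing SiZer software.
3. Density estimation and multivariate designs are not treated. Theorems 1 and 3 both use the order of the real line.

## APPENDIX: PROOFS

### A.1 Derivation of (2)

The kernel $K=K_h(x-z)$ satisfies $K_t=K_{xx}/2$ and $K_x=(z-x)K/t$. For $w=K\pi_k(z)$, it follows that
$$w_t-\tfrac12w_{xx}=K\Big\{\partial_t\pi_k-\frac{z-x}{t}\,\partial_x\pi_k-\tfrac12\partial_x^2\pi_k\Big\}.$$
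Because $\pi_k$ is monic, the expression in braces has degree at most $k$ in $z$. Differentiating the identities $\sum_iw_iX_i^j=0$, $j<k$, shows that it is orthogonal to all lower degrees. It is therefore a multiple of $\pi_k$, which proves (2). This is a form of the classical Darboux transformation.

The functions $w,w_x,w_{xx}$ are $K$ times polynomials of exact degrees $k,k+1,k+2$. They are thus linearly independent on any $k+3$ points.

Now substitute $Bw=|Bw|\,a$ into (2) and use $|a|=1$. This gives
$$a_t=\tfrac12(a_{xx}+v^2a)+\beta a_x \tag{A.1}$$
for a scalar function $\beta$. The field $T=\langle a,\xi\rangle$ satisfies the same equation.

### A.2 Proof of Theorem 1

The random sampling steps below follow Dudley (1978) and Clarkson and Shor (1989). The conclusion resembles the shallow packing lemmas of discrete geometry (Dutta, Ezra, and Ghosh 2016). Noncrossing patterns of dominant terms also occur in the soliton graphs of Kodama and Williams (2014). We need a quantitative noncrossing property that is uniform over all point sets and masses.

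Let $\mu$ be a finitely supported measure with at least $k+1$ atoms. For a quadratic $q$, define
$$\rho_q(x)=\max_{P\ne0,\ \deg P\le k}\frac{e^{2q(x)}P(x)^2}{\int e^{2q}P^2\,d\mu}.$$
This equals $e^{2q}$ times the sum of squares of the first $k+1$ orthonormal polynomials for $e^{2q}\mu$. Hence $\int\rho_q\,d\mu=k+1$.

**Lemma A.1.** There is $\Lambda>1$, depending only on $k$, such that the following is impossible for any $\mu$ and any quadratics $q,\tilde q$: there are points $x_1\le x_2\le x_3\le x_4$ with $\rho_q\ge\Lambda\rho_{\tilde q}$ at $x_1,x_3$ and $\rho_{\tilde q}\ge\Lambda\rho_q$ at $x_2,x_4$.

*Proof.* Put
$$\Gamma=3\cdot64^k(2k)!,\qquad \Lambda^{1/2}=2^{4k+3}\Gamma^{k+1},\qquad Q=\tilde q-q .$$
We may assume that $Q$ is not constant, since otherwise $\rho_q=\rho_{\tilde q}$. It suffices to prove the following claim.

*Claim.* If $\rho_{\tilde q}(x)\ge\Lambda\rho_q(x)$, $\rho_q(y)\ge\Lambda\rho_{\tilde q}(y)$, and $Q$ is monotone between $x$ and $y$, then $Q(x)>Q(y)$.

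Indeed, the four points in the lemma are necessarily distinct. The claim would make $Q$ increase, decrease, and increase on the three successive intervals, except on an interval containing its turning point in the interior. No quadratic behaves in this way.

*Reduction to two sets.* The functions $\rho_q$ and $\rho_{\tilde q}$ depend on $\mu$ only through $4k+2$ moments. By Carathéodory's theorem for cones, we may assume that $\mu$ has at most $4k+2$ atoms. Regard them as labeled points $s$ with masses $\gamma_s$. Add two labeled points at $x$ and $y$, each with mass equal to the value of $(\rho_q\rho_{\tilde q})^{-1/2}$ there.

For a set $S$ of $k+1$ labeled points, put
$$W_q(S)=\Delta(S)^2\prod_{s\in S}\gamma_se^{2q(s)},$$
where $\Delta$ is the Vandermonde determinant. Let
$$\alpha_x=\gamma_x\rho_q(x)\le\Lambda^{-1/2},\qquad \alpha_y=\gamma_y\rho_q(y)\ge\Lambda^{1/2}.$$
Apply the Cauchy–Binet formula in an orthonormal basis for $e^{2q}\mu$. Up to a common factor, the sums of $W_q(S)$ over sets containing neither new point, only $x$, only $y$, and both are respectively $1$, $\alpha_x$, $\alpha_y$, and at most $\alpha_x\alpha_y$. The third sum has at most $2^{4k+2}$ terms, and each other sum is at most $\Lambda^{-1/2}\alpha_y$.

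It follows that any $S$ with $W_q(S)\ge\Gamma^{-k-1}\max W_q$ contains $y$ but not $x$. The same holds for $\tilde q$ with $x$ and $y$ interchanged.

Choose $(S,\tilde S)$ to maximize
$$W_q(S)\,W_{\tilde q}(\tilde S)\,\Gamma^{|S\cap\tilde S|}.$$
Each of the first two factors is at least $\Gamma^{-k-1}$ times its maximum. Thus $y\in I=S\setminus\tilde S$ and $x\in J=\tilde S\setminus S$.

*An exchange inequality.* Take $s\in I$ and $s'\in J$. Replacing $s$ by $s'$ in $S$ enlarges the intersection, so it multiplies $W_q$ by at most $1/\Gamma$. Likewise, replacing $s'$ by $s$ in $\tilde S$ multiplies $W_{\tilde q}$ by at most $1/\Gamma$. In the product of these two ratios, the masses and the common points cancel. Taking square roots gives
$$H(s,s'):=\prod_{z\in I\setminus\{s\}}\frac{|s'-z|}{|s-z|}\prod_{z\in J\setminus\{s'\}}\frac{|s-z|}{|s'-z|}\le\Gamma^{-1}e^{Q(s')-Q(s)}. \tag{A.2}$$
In particular, $s$ and $s'$ have different locations, since otherwise (A.2) would read $1\le1/\Gamma$.

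Let $d=|s-s'|$, and let $\tau$ be the integral of $|Q'|$ between $s$ and $s'$. Let $\tau_0>0$ be the least value of $\tau$ over $I\times J$. The affine function $Q'$ has absolute value at most $\tau/d$ at the midpoint, and absolute slope at most $4\tau/d^2$. Thus $|Q'|\le7\tau/d$ within distance $d$ of the interval.

Each numerator in (A.2) is a distance between a point of $I$ and a point of $J$, one of which is $s$ or $s'$. It is therefore at least $d\tau_0/(7\tau)$. Its denominator exceeds it by at most $d$. There are at most $2k$ factors, so
$$H(s,s')\ge\{\tau_0/(8\tau)\}^{2k}. \tag{A.3}$$

For a pair attaining $\tau_0$, (A.2) and (A.3) give $e^{\tau_0}\ge\Gamma/64^k\ge3$. Hence $\tau_0\ge1$.

Now take $(s,s')=(y,x)$. If the claim failed, then $Q(x)-Q(y)=-\tau$, and we would obtain
$$\Gamma\le(8\tau)^{2k}e^{-\tau}\le64^k(2k)!.$$
This contradicts the choice of $\Gamma$. ∎

We now prove the theorem. Constants $C$ depend only on $k$ and may change from line to line. For $n\le k$, the volume bound $(3/\eta)^k$ suffices. So let $n>k$, and consider an $\eta$-separated family of $M\ge g$ vectors in $\mathcal A_g$. Fix a representation $(q,P)$ for each.

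*Step 1: Encoding vectors by small sets.* Put
$$\lambda=\frac{8g}{n\eta^2},\qquad r=\frac{8\log(4M)}{\eta^2},$$
so that $n\lambda\le gr$. Let $\Pi$ be a unit-rate Poisson process on $\{1,\dots,n\}\times[-r\lambda,r\lambda]$. Define
$$S(a)=\{(i,y)\in\Pi:y<ra_i|a_i|\}\ \triangle\ \{(i,y)\in\Pi:y<0\}.$$
Its points satisfy $|y|\le ra_i^2$.

For distinct members $a,\tilde a$ of the family,
$$\sum_i\big|a_i|a_i|-\tilde a_i|\tilde a_i|\big|\ge\frac{\eta^2}2,\qquad \sum_i(a_i^2-\lambda)_+\le\frac1\lambda\sum_ia_i^4\le\frac{\eta^2}8 .$$
The part of the sampling strip that separates them thus has measure at least $r\eta^2/4$. Consequently all the sets $S(a)$ are distinct, except with probability at most $\binom M2e^{-r\eta^2/4}\le1/32$.

Put $Z(a)=1+\sum_{(i,y)\in\Pi}a_i^2/|y|$. With probability at least $9/10$, no point has $|y|\le a_i^2/20$. By Jensen's inequality, the mean contribution of the other points is at most
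$$2\sum_{i:a_i\ne0}a_i^2\log(1+20r\lambda/a_i^2)\le2\log(1+20gr^2).$$
Call $a$ *good* if $Z(a)\le Z_0=1+20\log(1+20gr^2)$. Each $a$ is good with probability at least $4/5$. Also $Z_0\le Cr$, because $\log g\le r$.

By Markov's inequality, fewer than half of the vectors are good with probability at most $2/5$. Likewise, $|\Pi|>8gr^2$ with probability at most $1/4$. Since $1/32+2/5+1/4<1$, we can fix a realization in which:

- the sets $S(a)$ are distinct;
- at least half of the vectors are good;
- $|\Pi|\le8gr^2$, and no point has $y=0$.

*Step 2: A sparse graph.* Give $p=(i,y)\in\Pi$ the location $X_p=X_i$ and the mass $\gamma_p=c_i^2/|y|$. Define $\rho_q$ using
$$\mu=\sum_ic_i^2\delta_{X_i}+\sum_{p\in\Pi}\gamma_p\delta_{X_p},$$
and put $\ell_q(p)=\gamma_p\rho_q(X_p)$. Then $\sum_p\ell_q(p)\le k+1$.

If $a$ is represented by $(q,P)$, then $\int e^{2q}P^2d\mu=Z(a)$. For good $a$ and $p=(i,y)\in S(a)$, this gives
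$$\ell_q(p)\ge\frac{a_i^2}{|y|Z(a)}\ge\delta:=\frac1{rZ_0}.$$
Join two points of $\Pi$ if $\ell_q\ge\delta$ at both for some quadratic $q$. Each good $S(a)$ is a clique in this graph.

Fix one such $q$ for every edge. Call any other point with $\ell_q>\delta/\Lambda$ an *obstacle* for that edge. An edge has at most $b=(k+1)\Lambda/\delta\le Cr^2$ obstacles.

Take $U\subset\Pi$, and retain its points independently with probability $\theta=1/(b+1)$. Say that an edge within $U$ *survives* if both its ends and none of its obstacles are retained. This has probability at least $\theta^2(1-\theta)^b\ge\theta^2/e$.

Consider two disjoint surviving edges, with quadratics $q$ and $\tilde q$. The ends of each are not obstacles for the other. So $\rho_q\ge\Lambda\rho_{\tilde q}$ at the ends of the first, and $\rho_{\tilde q}\ge\Lambda\rho_q$ at the ends of the second. Order the points by location, breaking ties arbitrarily. By Lemma A.1, the ends of the two edges cannot alternate.

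The surviving graph is therefore outerplanar, so it has at most twice as many edges as vertices. Taking expectations shows that $U$ spans at most $2e(b+1)|U|$ edges. Every nonempty $U$ thus has a vertex with at most $12(b+1)$ neighbors in $U$. Removing such vertices one at a time orders $\Pi$ so that each point has at most $12(b+1)$ later neighbors.

*Step 3: Counting.* We claim that the sets $S(a)$ have Vapnik–Chervonenkis dimension at most $3k+3$. Symmetric difference with a fixed set does not change this dimension. The condition $y<ra_i|a_i|$ says that $e^qP$ exceeds a fixed threshold at $X_i$. In particular, two points at one location cannot be shattered.

If $3k+4$ points were shattered, the two alternating subsets would give a nonzero function $F=e^{q-\tilde q}P-\tilde P$ with at least $3k+3$ zeros. By Rolle's theorem, $F^{(k+1)}$ would have at least $2k+2$ zeros. It is an exponential times a polynomial of degree at most $2k+1$, so it would vanish identically. Then $F$ would be a nonzero polynomial of degree at most $k$, which has too few zeros. This proves the claim.

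By Sauer's (1972) lemma, the family has at most $(j+1)^{3k+3}$ traces on any $j$ points. Each nonempty good $S(a)$ lies among its first point and that point's later neighbors. Hence
$$M/2\le1+|\Pi|\,\{14(b+1)\}^{3k+3}\le Cg\,r^{6k+8}.$$
Since $r=8\eta^{-2}\log(4M)$, this implies $\sqrt M\le Cg\eta^{-C}$, and so $\log(4M)\le C\log(2g/\eta)$. Substituting this back proves the theorem. ∎

### A.3 Proof of Theorem 2

In case (b), condition on the magnitudes and discard those equal to zero. Discarding points lowers $n$, and hence the threshold in (4), so it suffices to treat the remaining points.

In both cases, $\xi_i=\varepsilon_i/c_i$ satisfies $Ee^{\langle z,\xi\rangle}\le e^{|z|^2/2}$ for all $z$. Each $T(x,h)$ equals $\langle a,\xi\rangle$ for some $a\in\mathcal A_{g(x,h)}$. We first show, by standard chaining, that for some $C_0$ depending only on $k$,
$$P\Big[\sup_{a\in\mathcal A_g}\langle a,\xi\rangle>u\Big]\le g\,u^{C_0}e^{-u^2/2},\qquad u\ge2. \tag{A.4}$$
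We may assume $u^2\ge2\log g$, so that $\log(2g)\le u^2$.

For $j\ge0$, take a maximal $\eta_j$-separated subset of $\mathcal A_g$, where $\eta_j=2^{-j}u^{-2}$. By Theorem 1, its size $M_j$ is at most $g(C2^ju^4)^C$. Let $a^{(j)}$ be a nearest point to $a$ in this subset.

For $j\ge1$, the increments $a^{(j)}-a^{(j-1)}$ have length at most $3\eta_j$. They take at most $M_jM_{j-1}\le e^{C_1ju^2}$ values. Outside an event of probability at most $\sum_{j\ge1}e^{-ju^2}\le e^{-u^2/2}$, we therefore have, for all $a$,
$$\langle a-a^{(0)},\xi\rangle\le\sum_{j\ge1}3\eta_ju\sqrt{2(C_1+1)j}\le C_2/u .$$
A union bound over the first subset contributes at most $M_0\exp\{-(u-C_2/u)_+^2/2\}\le M_0e^{C_2}e^{-u^2/2}$. This proves (A.4). Since $\mathcal A_g=-\mathcal A_g$, the bound covers both signs.

Now consider the pixels with $e^{j-1}\le g<e^j$, for $j\ge1$. Apply (A.4) to $\mathcal A_{e^j}$ with
$$u^2=2(j-1)+(C_0+6)\log(j+1)+y .$$
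For $C\ge C_0+6$, this is no larger than the threshold in (4) at these pixels. The resulting probability is at most a constant times $(j+1)^{-3}(1+y)^{C_0/2}e^{-y/2}$. Summing over $j$ proves (4). ∎

### A.4 Proof of Theorem 3

Put $G=T-u$. By (A.1), at any point where $G=G_x=0$,
$$G_t=\tfrac12G_{xx}+\tfrac12v^2u-u'>\tfrac12G_{xx}. \tag{A.5}$$

Take two points of one component that lie above $t_0$, and join them by a simple polygonal path in $\mathcal E$. Choose $t_1>t_0$ below both points and different from the heights of all vertices. An excursion of the path below $t_1$, closed by the horizontal segment between its ends, bounds a closed polygon $U\subset D$.

Suppose that $G\le0$ somewhere in $U$, and take a lowest such point. It is not on the excursion, so $U$ contains a half-disk below it. Since $G>0$ at all lower points of $U$, at this point
$$G=G_x=0,\qquad G_{xx}\ge0,\qquad G_t\le0 .$$
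This contradicts (A.5). Thus $U\subset\mathcal E$. Replacing every excursion by its horizontal segment gives a path in $\mathcal E\cap\{t>t_0\}$. ∎

### A.5 Proof of Theorem 4

We use two standard facts about a Gaussian field $Z$ with $d$ parameters and nondegenerate values (Azaïs and Wschebor 2009, chap. 6).

- *Bulinskaya's lemma.* If $Z$ is $C^1$ and takes values in a space of dimension greater than $d$, then almost surely it has no zero.
- *The Kac–Rice formula.* If $Z$ is $C^2$ with values in $\mathbb R^d$, its mean number of zeros is $\int p_{Z(s)}(0)\,E[\,|\det Z'(s)|\mid Z(s)=0]\,ds$. Strict inequalities on other jointly Gaussian continuous fields may be imposed by inserting their indicator.

By regularity and (A.1), the vector $(T,T_x,T_t)$ is nondegenerate. Hence, almost surely:

- $(G,G_x,G_t)$ has no zero in $D$;
- neither $(G,G_x)$ nor $(G,G_t)$ has a zero on $\partial D$;
- $G\ne0$ at the corners.

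Call a point with $t_-<t<t_+$ a *birth* if $G=0$, $G_t<0$, and one of the following holds: it is interior with $G_x=0$, or it lies on $x=x_\pm$ with $\pm G_x>0$.

At an interior birth, (A.5) gives $G_{xx}<0$. Near any birth, $\mathcal E$ is therefore the region below a graph with a strict maximum at the birth. For $t_0$ slightly lower, the resulting cap is a whole component of $\mathcal E\cap\{t>t_0\}$. By Theorem 3, the component of $\mathcal E$ containing this cap has no other points above $t_0$. So it has only one birth and does not reach the top row.

Distinct intervals of $\mathcal E$ in the top row are separated by a point where $G<0$. They remain separated in a thin strip below that row. By Theorem 3, they belong to distinct components.

Conversely, take a component that misses the top row, and a highest point of its closure. There $G=0$, and by the conditions listed above, $\mathcal E$ is locally one side of a smooth arc. The point cannot be on the top row, since $G_x\ne0$ would then make the component meet that row. Maximality of the height gives $G_t\le0$, together with $G_x=0$ in the interior or $\pm G_x\ge0$ on a side. These inequalities are almost surely strict, so the point is a birth.

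Thus $\mathcal N$ is the number of top intervals plus the number of births. Each top interval starts at $x_-$ or at an upcrossing, which gives the first line of (7). The side births give the third line, because $(T_x,T_t)$ is independent of $T$.

For interior births, let $e_1,e_2,e_3$ be the Gram–Schmidt frame of $a,a_x,a_{xx}$. Then, by (A.1),
$$a_{xx}=-v^2e_1+v_xe_2+v^2\kappa e_3,\qquad a_t=\psi e_2+\tfrac12v^2\kappa e_3$$
for a scalar function $\psi$. The variable $\zeta=-\langle e_3,\xi\rangle$ is standard normal and independent of $(T,T_x)$. Given $G=G_x=0$,
$$-G_t=\tfrac12v^2\kappa(\zeta-\vartheta),\qquad -G_{xx}=v^2(u+\kappa\zeta).$$
Both are positive when $\zeta>\vartheta$, since $\vartheta\ge0$. The absolute Jacobian of $(G,G_x)$ is $|G_tG_{xx}|$, and its density at zero is $e^{-u^2/2}/(2\pi v)$. The intensity of births is therefore
$$(2\pi)^{-1}e^{-u^2/2}\,E[(\zeta-\vartheta)_+(u+\kappa\zeta)]\,dA,$$
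which gives the second line of (7).

Finally, let $u$ be constant. Let $L_-$ be the length of the bottom row and $L_s$ the total length of the sides, and put
$$\Psi=\int_{t_-}^{t_+}\{\psi(x_+,t)-\psi(x_-,t)\}\,dt .$$
Integrating $v_t=\langle a_{tx},e_2\rangle=\psi_x-\tfrac12v^3\kappa^2$ over $D$ gives $\int\kappa\,dA=L_--L_++\Psi$. The expectations on the two sides equal $(|a_t|\mp\psi)/(2\sqrt{2\pi})$. So the coefficient of $e^{-u^2/2}/(2\pi)$ in (7) is
$$L_++\frac{Au}{\sqrt{2\pi}}+\frac{L_--L_++\Psi}2+\frac{L_s-\Psi}2=\frac L2+\frac{Au}{\sqrt{2\pi}} .$$
This proves (6). The probability bound follows from Markov's inequality and symmetry. ∎

### A.6 Proof of Corollary 1

The weights annihilate the null means, so we may take the rows of $B$ to be centered. Apply Bulinskaya's lemma to $B(\omega_0w+\omega_1w_x+\omega_2w_{xx})$ on the four-dimensional set $D\times S^2$. Since $N\ge5$, the matrix $B$ is almost surely regular.

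With $\mathbf e=N^{-1/2}(1,\dots,1)$, we have $T^*>c$ exactly when $\langle a,\mathbf e\rangle>z=c/\sqrt{f+c^2}$. Left multiplication by an independent uniform orthogonal matrix preserves the law of $B$ and leaves $\hat A,\hat L$ unchanged. We may thus fix $B$ and replace $\mathbf e$ by a uniform unit vector $U$.

Let $F(z)$ be the mean number of components of $\{\langle a,U\rangle>z\}$. Let $p$ be the density of $U_1$, and put
$$F_0(z)=P[U_1>z]+\frac{\hat L}{4\pi}P[U_1^2+U_2^2>z^2]+\frac{\hat A}{2\pi}\,zp(z).$$
If $R\sim\chi_N$ is independent of $U$, then $RU$ is standard Gaussian. So (6) says that $EF(u/R)=EF_0(u/R)$ for all $u>0$. Equivalently,
$$\int_0^\infty\{F(1/s)-F_0(1/s)\}\,s^{N-1}e^{-u^2s^2/2}\,ds=0,\qquad u>0 .$$
Uniqueness of the Laplace transform gives $F=F_0$ almost everywhere. Hence $P[\max_D\langle a,U\rangle>z]\le F_0(z)$ for almost every $z>0$, and then for all $z>0$ by right continuity.

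For $0<z<1$ we have $P[U_1^2+U_2^2>z^2]=(1-z^2)^{(f-1)/2}$ and $p(z)=\sqrt f\,\gamma_f(1-z^2)^{(f-2)/2}$. Substituting these gives (8). ∎
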